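# On the codimension of the set of optima: the second-order cost of comparison-based optimisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berthier and Teytaud bounded the number of comparisons needed to approach the optima of a sphere function with useless variables in terms of the codimension $m$ of the set of optima. We determine the first two terms of this complexity for a larger class: functions on $\mathbb R^d$ with a bounded Lipschitz Hessian that satisfy the Polyak–Łojasiewicz inequality. Their sets of optima may be curved. Comparisons are exact and may involve arbitrary points. For $m\ge2$ and any bound $\kappa>1$ on the conditioning, with all parameters other than the precision $\varepsilon$ fixed, the complexity is
$$m\log_2\frac1\varepsilon+\frac{m(m-1)}2\log_2\log_2\frac1\varepsilon+O\Big(\log\log\log\frac1\varepsilon\Big).$$
The algorithm is not told $m$. On quadratics, for a given initial distance to the optima, its cost does not depend on $d$. For rotated spheres ($\kappa=1$) the same upper bound holds, and asymptotically at least half of the second term is necessary when $d$ is large enough in terms of $\varepsilon$.

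## 1 Introduction

An objective function may have many variables and yet vary in only $m$ directions near its optima. Berthier and Teytaud [1] proposed the codimension $m$, rather than the dimension, as the measure of difficulty for comparison-based algorithms. Locating $m$ coordinates within $\varepsilon$ takes $m\log_2(1/\varepsilon)$ bits, and a comparison gives at most one. We ask how many further comparisons are needed when the relevant directions and their weights are unknown.

**Notations.** Logarithms are in base 2, and
$$L=\log(1/\varepsilon),\qquad q=m(m-1)/2.$$
For $1\le m\le d$, $\kappa\ge1$ and $M\ge0$, the class $\mathcal C(m,d,\kappa,M)$ consists of the functions $f=\varphi\circ g$, where $\varphi$ is strictly increasing and $g\in C^2(\mathbb R^d)$ has minimum $0$, attained on a set $S$. We require:

1. $\|\nabla^2g\|\le\kappa$, and $\nabla^2g$ is $M$-Lipschitz in operator norm;
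2. $|\nabla g|^2\ge2g$ (the Polyak–Łojasiewicz inequality);
3. $\nabla^2g$ has rank $m$ at every point of $S$;
4. $\operatorname{dist}(0,S)\le1$.

Under condition 2, $S$ is locally a manifold whose codimension is the rank of the Hessian [11], so condition 3 only names the codimension. Convexity is not required. The case $M=0$ consists of the quadratics of rank $m$ with nonzero eigenvalues in $[1,\kappa]$. The case $M=0$, $\kappa=1$ is the family of rotated spheres with $d-m$ useless variables studied in [1]. There the optimum lies in the unit cube, and rescaling replaces $L$ by $\log(\sqrt d/2\varepsilon)$ in our upper bound.

An algorithm adaptively compares the values of $f$ at pairs of points of $\mathbb R^d$, and may be randomised. We write $N(m,d,\kappa,M)$ for the least budget of comparisons with which some algorithm, on every function of the class, returns a point within $\varepsilon$ of $S$ with probability at least $1-\delta$. Here $\delta\in(0,1)$.

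**Impact of the codimension.** Theorems 1 and 2 give, for fixed $2\le m\le d$, $\kappa>1$, $M$ and $\delta$,
$$mL+q\log L-O(\log\log L)\ \le\ N(m,d,\kappa,M)\ \le\ mL+q\log L+O(1).\tag{1}$$
The second term has a simple meaning. To waste only a bounded number of bits over $L$ scales, it suffices to know $m$ conjugate directions to precision $1/L$, and this involves $q$ parameters. The main work is to show that no algorithm can do substantially better.

**Impact of useless variables.** For rotated spheres, we obtain $N=mL+O(\log L)$ for all rotations, with $m$ unknown and uniformly in $d$. Theorem 3 shows that, for $m\ge2$, no bound uniform in $d$ can avoid a term of order $m^2\log L$.

## 2 Theoretical analysis: the first two terms of the number of comparisons

We review earlier bounds, then prove the lower bound (Section 2.1) and the upper bound (Section 2.2).

The counting argument giving $\Omega(mL)$ comes from [2,3]. Anikin et al. [4] state it with constant 1 and reach this constant on separable quadratics. Using [5], the paper [1] obtains $m\,\tilde O(L^2)$ comparisons for rotated spheres. It obtains $O(mL)$ for permutations of coordinates when $m$ is known, and conjectures that both restrictions can be dropped. At the level of orders of magnitude, this essentially follows from the later analysis of the (1+1)-ES [6], together with the invariances of that algorithm.

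For ill-conditioned functions, the analyses of the (1+1)-ES [7] and of Gradientless Descent [8] give bounds of order $m\kappa L$, the latter up to factors logarithmic in $d$ and $\kappa$. For smooth strongly convex functions, Lobanov [9] obtains $O(d\sqrt\kappa\,L)$, and cutting planes need $\tilde O(d^2)$ comparisons (see [10]). The results of [8–10] do not need a Lipschitz Hessian. Under that assumption, Theorem 2 makes the leading term exactly $mL$. We know of no earlier determination of the second term.

Several ingredients are borrowed. Conjugate directions go back to Powell [12], and random subspaces are used for low effective dimension in [13]. Comparisons are used to estimate directional derivatives in [14] and Hessian information in [15]. A logarithmic cost per unknown parameter is familiar from universal coding [16]. The symmetric body in Step 1 below is a Macbeath region.

### 2.1 Lower bound

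**Theorem 1 (lower bound):** For all parameters, $N(m,d,\kappa,M)\ge mL+\log(1-\delta)$. If $m\ge2$ and $\kappa>1$, there is $C=C(m,\kappa,\delta)$ such that, for $L\ge C$, all $d\ge m$ and all $M\ge0$,
$$N(m,d,\kappa,M)\ge mL+q\log L-C\log\log L.$$

The first claim is the known counting bound. The second needs a geometric lemma and an average-case statement. Call a hyperplane *balanced* for a convex body if each side contains at least a third of its volume.

**Lemma 1:** Let $z$ be uniform in a convex body $K\subset\mathbb R^\ell$, and let $w(a)=\max_{x\in K-K}a\cdot x$. There are $c_0,C>0$, depending only on $\ell$, such that for every $\eta>0$:

(a) $\Pr(|a\cdot z-s|\le\eta w(a))\le C\eta$ for all $a\ne0$ and $s\in\mathbb R$.

(b) $\Pr(z+\eta(K-K)\subset K)\ge1-C\eta$.

(c) Suppose that $\{x:a\cdot(c-x)=0\}$ is balanced and that $\min_\alpha w(a'-\alpha a)\ge\theta w(a)$, where $0<\theta\le1$. With probability at least $c_0\theta-C\eta$, every $x\in z+\eta(K-K)$ satisfies $|a'\cdot(c-x)|>|a\cdot(c-x)|$.

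**Proof:** The claims are affine invariant. By John's theorem we may assume $\mathbb B\subset K\subset\ell\mathbb B$, where $\mathbb B$ is the unit ball. Then $2|a|\le w(a)\le2\ell|a|$, which gives (a). For $\alpha<1$ we have $(1-\alpha)K+\alpha\mathbb B\subset K$, and $(1-\alpha)K$ has relative volume at least $1-\ell\alpha$. Taking $\alpha=2\ell\eta$ gives (b).

For (c), take $\alpha=1/(4\ell)$. The set $(1-\alpha)K$ meets both sides of the hyperplane, so it contains a point $p$ of the hyperplane. The ball $p+\alpha\mathbb B$ lies in $K$ and fills a constant fraction of it. Normalise $|a|=1$ and write $a'=\lambda a+r$ with $r\perp a$. Then $|r|\ge\theta/\ell$.

For $x$ uniform in $\alpha\mathbb B$, the event $|r\cdot x|>|a\cdot x|$ has probability $\frac2\pi\arctan|r|\ge\theta/(2\ell)$. By reflection in $r^\perp$, the event $|a'\cdot x|>|a\cdot x|$ has at least half this probability. By the symmetry $x\mapsto-x$, the event $|a'\cdot(c-p-x)|>|a\cdot(c-p-x)|$ has at least a quarter of it. So the required inequality holds at $z$ with probability at least $c_0\theta$.

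That inequality says that $(a'+a)\cdot(c-z)$ and $(a'-a)\cdot(c-z)$ have the same sign. By (a), both signs persist on $z+\eta(K-K)$ except with probability $C\eta$. ∎

Let $\mathcal H_b$ be the Frobenius ball of radius $b$ around $I$ in the space of symmetric $m\times m$ matrices. This space has dimension $m+q$.

**Proposition 1:** Fix $m\ge2$ and $s\in(0,1)$. There is $C$ such that the following holds for $L\ge C$ and $0<b\le1/2$. Let $H$ and $z$ be independent and uniform in $\mathcal H_b$ and in the unit ball of $\mathbb R^m$. If an algorithm makes $n$ comparisons of $(x-z)^\top H(x-z)$ and returns a point within $\varepsilon$ of $z$ with probability at least $s$, then
$$n\ge mL+q\log(bL)-C\log\log L.$$

**Proof:** We may assume that $n\le mL+q\log L$, that the algorithm is deterministic, and that it makes exactly $n$ comparisons of distinct points. Comparison $t$, between points $c_t\pm u_t$, reveals the sign of $u_t^\top Hv_t$, where $v_t=c_t-z$. Ties have probability zero. Put
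$$\Lambda=\log L,\qquad \eta=L^{-3},\qquad \theta=\Lambda^3/L.$$
Constants and $o(1)$ terms depend only on $m$ and $s$.

*Step 1: reduction to a volume bound.* Given $z$ and the answers, $H$ is uniform on the convex set $F\subset\mathcal H_b$ of matrices that produce these answers. Define
$$\mathcal B=\{E=E^\top:\ \|E\|_F\le b,\ \ |u_t^\top Ev_t|\le|u_t^\top Hv_t|\text{ for all }t\}.$$
If $H\pm E\in\overline F$, then $E\in\mathcal B$. Lemma 1(b) therefore gives $\operatorname{vol}F\le\Lambda^{m+q}\operatorname{vol}\mathcal B$ with probability $1-o(1)$. Summing over the $2^n$ answer sequences gives, for every $V$,
$$\Pr(\text{success and }\operatorname{vol}F\le V)\le2^n\varepsilon^m\,V/\operatorname{vol}\mathcal H_b .$$
Since $\operatorname{vol}\mathcal H_b$ is a constant times $b^{m+q}$, it suffices to prove that, outside an event of probability $o(1)$, success implies
$$\operatorname{vol}\mathcal B\le C\Lambda^{6q}\,b^mL^{-q}.\tag{2}$$

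Fix $H$ and apply the change of variables $x\mapsto H^{1/2}x$, $E\mapsto H^{-1/2}EH^{-1/2}$. It changes lengths and volumes by bounded factors. We may thus take $H=I$, provided we enlarge the radius in $\mathcal B$ to $2b$ and the precision to $2\varepsilon$. Now $z$ is uniform in an ellipsoid $K_0$ with semi-axes in $[1/2,2]$.

*Step 2: typical runs.* Given the first $t$ answers, $z$ is uniform in a convex body $K_t$, obtained from $K_{t-1}$ by a hyperplane cut. Let $w_t$ be its width function, and put
$$a_t=u_t/w_{t-1}(u_t),\qquad \xi_t=|a_t\cdot v_t|.$$
Outside an event of probability $o(1)$, a successful run has the following properties.

(i) For all $t$: $\ z+L^{-2}(K_t-K_t)\subset K_t$, $\ \xi_t\ge L^{-2}$, and $|v_t|\ge L^{-2}\operatorname{diam}K_{t-1}$.

(ii) $\operatorname{diam}K_n\le L\varepsilon$.

(iii) At most $L/\Lambda^2$ cuts have $\xi_t\le\Lambda^{-3}$.

(iv) Only $O(\Lambda)$ cuts are unbalanced.

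Properties (i)–(iii) follow from Lemma 1(a,b), using a union bound for (i) and Markov's inequality for (iii). For the statements about diameters, apply (a) in the direction of a diameter.

For (iv), let $p_t=\operatorname{vol}K_t/\operatorname{vol}K_{t-1}$. If the cut splits the volume as $p:1-p$, the conditional expectation of $(2p_t)^{-1/2}$ is $(\sqrt p+\sqrt{1-p})/\sqrt2$. This is at most 1, and at most $0.99$ for an unbalanced cut. If $Y$ counts the unbalanced cuts, then
$$\mathbb E\big[0.99^{-Y}(2^n\operatorname{vol}K_n/\operatorname{vol}K_0)^{-1/2}\big]\le1 .$$
So $0.99^{-Y}\le L(2^n\operatorname{vol}K_n/\operatorname{vol}K_0)^{1/2}$ with probability at least $1-1/L$. By (ii) and the bound on $n$, the right side is $L^{O(1)}$. This proves (iv).

*Step 3: elongated cells.* Suppose that $w_t(e)\le L^{-q-2}\operatorname{diam}K_t$ for some $t$ and some unit vector $e$. Let $x=2w_t(e)e$. Then $z+x\notin K_t$. However, $z+x\in K_0$ by (i), because $|x|=O(L^{-3})$. Some cut $j\le t$ therefore separates $z$ from $z+x$, and by (i),
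$$\xi_j\le|a_j||x|\le2L^{-q}|a_j||v_j|.$$
The linear form $E\mapsto a_j^\top Ev_j$ has norm at least $|a_j||v_j|/\sqrt2$ on symmetric matrices. So $\mathcal B$ lies in a slab of width $O(L^{-q})$, and $\operatorname{vol}\mathcal B\le Cb^{m+q-1}L^{-q}$. This gives (2). It remains to treat runs in which no cell is so elongated.

*Step 4: blocks.* Let $\tau_0=0$, and let $\tau_j$ be the first $t$ with $w_t\le\eta w_{\tau_{j-1}}$ in all directions. When $\tau_j\le n$ exists, the cuts in $(\tau_{j-1},\tau_j]$ form a *complete block*.

By (i), $z+L^{-2}(K_{t-1}-K_{t-1})\subset K_t$, so one cut divides the diameter by at most $L^2$. Until a block is complete, some width has decreased by a factor less than $1/\eta$. As no cell is elongated, each block, including a final incomplete one, divides the diameter by at most $L^{q+7}$. By (ii), there are at least
$$J=\big\lfloor L/((q+8)\Lambda)\big\rfloor$$
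complete blocks. Call a block *clean* if all its cuts are balanced and have $\xi_t>\Lambda^{-3}$. By (iii) and (iv), at least half of the first $J$ blocks are clean.

*Step 5: frequently exposed matrices are eliminated.* Say that cut $t$ *exposes* a symmetric matrix $E$ if it is balanced and
$$\min_\alpha w_{t-1}(Ea_t-\alpha a_t)\ge\theta.$$
This is decided by the first $t-1$ answers. Let $\mathcal R$ be the set of matrices exposed in at least $J/4$ complete blocks. In this step we do not condition on the properties of Steps 2–4.

Fix $E$. Start a *trial* at the first cut $t$ exposing $E$, and end it at the first time $t'$ with $w_{t'}\le\eta w_{t-1}$. Start the next trial at the first exposing cut after $t'$, and so on. A finished trial *eliminates* $E$ if
$$|a_t^\top E(c_t-x)|>|a_t\cdot(c_t-x)|\quad\text{for all }x\in K_{t'} .$$
This is decided by the first $t'$ answers, and it implies $E\notin\mathcal B$.

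We have $K_{t'}\subset z+\eta(K_{t-1}-K_{t-1})$. By Lemma 1(c), given the answers before it starts, a trial finishes without eliminating $E$ with probability at most $1-c_0\theta+C\eta\le1-c_0\theta/2$.

Every exposing cut belongs to a trial. A trial starting in block $j$ ends by $\tau_{j+1}$ if that time exists, so it meets at most two complete blocks. If $E\in\mathcal R$, at least $J/8-1$ trials therefore finish. Hence
$$\Pr(E\in\mathcal B\cap\mathcal R)\le(1-c_0\theta/2)^{J/8-1}=e^{-\Omega(\Lambda^2)}.$$
Integrating over $\|E\|_F\le2b$ and applying Markov's inequality gives $\operatorname{vol}(\mathcal B\cap\mathcal R)\le b^mL^{-q}$ with probability $1-o(1)$.

*Step 6: a clean block exposes most matrices.* Let $(\tau,\tau']$ be a clean block, and let $\|\cdot\|_*$ be the norm with unit ball $K_{\tau'}-K_{\tau'}$. We claim that
$$\max_{\tau<t\le\tau'}|a_t\cdot x|\ge\|x\|_*/(2\Lambda^3)\quad\text{for all }x.\tag{3}$$
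Otherwise some $x$ with $\|x\|_*=2$ has $|a_t\cdot x|<\Lambda^{-3}$ throughout the block. Since $x\in2\eta(K_\tau-K_\tau)$, property (i) gives $z+x\in K_\tau$. No cut of the block separates $z+x$ from $z$. So $z+x\in K_{\tau'}$, contradicting $\|x\|_*=2$.

Choose $m$ of the vectors $a_t$ in the block as the columns of a matrix $U$, with $|\det U|$ maximal. By (3), $U$ is invertible. By Cramer's rule, $|U^{-1}a_t|_\infty\le1$ throughout the block. The dual norm of $\|\cdot\|_*$ is $w_{\tau'}$, so (3) says that the unit ball of $w_{\tau'}$ lies in $2\Lambda^3\operatorname{conv}\{\pm a_t\}$. Thus
$$|U^{-1}r|_\infty\le2\Lambda^3w_{\tau'}(r)\quad\text{for all }r.$$
Moreover $w_{\tau'}\le w_{t-1}$ in the block. If the block does not expose $E$, all off-diagonal entries of $U^{-1}EU$ are therefore at most $2\Lambda^3\theta$ in absolute value.

For symmetric $E$,
$$\|U^{-1}EU\|_F^2\ge\operatorname{tr}\big((U^{-1}EU)^2\big)=\|E\|_F^2.$$
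Choose a $q$-dimensional space of symmetric matrices on which $U^{-1}EU$ has zero diagonal. Every slice of the unexposed set parallel to this space has diameter $O(\Lambda^3\theta)$. By Fubini's theorem, the unexposed matrices with $\|E\|_F\le2b$ have volume at most $Cb^m(\Lambda^3\theta)^q$.

*Step 7: conclusion.* Every $E\in\mathcal B\setminus\mathcal R$ is unexposed in at least $J/4$ of the clean blocks among the first $J$. Summing Step 6 over these blocks gives
$$\operatorname{vol}(\mathcal B\setminus\mathcal R)\le4Cb^m(\Lambda^3\theta)^q.$$
Together with Step 5, this proves (2). ∎

**Proof of Theorem 1:** Use functions of the first $m$ coordinates only. For a sphere with centre uniform in the unit ball, $n$ comparisons succeed with probability at most $2^n\varepsilon^m$. This gives the first claim. For the second, choose $b\le1/2$ with $(1+b)/(1-b)\le\kappa$. The functions of Proposition 1, divided by $2(1-b)$, belong to the class. Apply the proposition with $s=1-\delta$. ∎

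### 2.2 Upper bound

**Theorem 2 (upper bound):** There are a universal constant $C$ and an algorithm with inputs $d,\kappa,M,\delta$ and $\varepsilon\le1/2$ with the following property. For every $m$ and every $f\in\mathcal C(m,d,\kappa,M)$, with probability at least $1-\delta$, it determines $m$ and returns a point within $\varepsilon$ of $S$ after at most
$$mL+q\log L+Cm^2\log(2m\kappa/\delta)+n_0$$
comparisons. Here $n_0=0$ if $M=0$. In general $n_0$ depends only on $d,\kappa,M,\delta$.

**Remarks:** Stopping the algorithm at this budget gives the upper bound in (1). For quadratics the bound is independent of $d$. For $M>0$, the dimension enters only through $n_0$.

**Proof:** We use two standard consequences of condition 2 (see [17]). First,
$$\operatorname{dist}(x,S)\le\sqrt{2g(x)}\le|\nabla g(x)|.\tag{4}$$
Indeed, along the gradient flow, $\sqrt{2g}$ decreases at least as fast as arc length increases. Second, the nonzero eigenvalues of the Hessian at a point of $S$ are at least 1, as one sees by expanding condition 2 along an eigenvector.

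*Step 1: making $M$ small.* Skip this step if $M=0$. Suppose we know that $g(x)\le\Delta$. Initially this holds with $x=0$ and $\Delta=\kappa/2$. Replace $x$ by the best of $x$ and its $2d$ coordinate neighbours at distance $\sqrt{\Delta/d}/\kappa$. While $g(x)\ge\Delta/2$, some partial derivative has absolute value at least $\sqrt{\Delta/d}$, so this decreases $g$ by at least $\Delta/(2\kappa d)$. After $\lceil\kappa d\rceil$ repetitions we may halve $\Delta$.

By (4), we can thus reach $x_0$ within any prescribed distance $r\le1$ of $S$. The function $g(x_0+rx)/r^2$ satisfies conditions 1–4 with $Mr$ in place of $M$, and precision $\varepsilon$ for it suffices. At a cost $n_0$, we may therefore assume that $M$ is as small as we wish in terms of $d,\kappa,\delta$. Fix $p\in S$ with $|p|\le1$, and let $H=\nabla^2g(p)$.

*Step 2: random directions.* Steps 2 and 3 are run for $k=2,4,8,\dots$ until $m$ is found. Put
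$$\delta_k=\delta/(4k),\qquad B=4\kappa k^5/\delta_k^3.$$
Draw a standard Gaussian $d\times k$ matrix $W$ with columns $w_i$. Let $\Gamma=W^\top HW$ and $\ell=\min(m,k)$, and write $\Gamma_j$ for the leading $j\times j$ block. Each of the following fails with probability at most $\delta_k$:
$$\|W\|_F^2\le\frac{dk}{\delta_k},\qquad \operatorname{tr}\Gamma\le\frac{\kappa mk}{\delta_k},\qquad \lambda_{\min}(\Gamma_\ell)\ge\frac{m\delta_k^2}{4k^4}.$$

The first two follow from Markov's inequality. For the third, $\Gamma_\ell\succeq X^\top X$ with $X$ a standard Gaussian $m\times\ell$ matrix. The least eigenvalue of $X^\top X$ is at least $1/\ell$ times the least squared distance from a column to the span of the others. Each squared distance is $\chi^2_\nu$ with $\nu=m-\ell+1\ge m/k$. Now use $\Pr(\chi^2_\nu\le\nu t^2)\le(\sqrt e\,t)^\nu\le2t$ with $t=\delta_k/(2k)$, and a union bound.

With probability at least $1-\delta$, all these inequalities hold for all $k$. We assume this from now on. With $\gamma=w_1^\top Hw_1$, they imply
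$$1/B\le\gamma/m\le B,\qquad \operatorname{tr}\Gamma/\gamma\le B,\qquad \lambda_{\min}(\Gamma_\ell)/\gamma\ge1/B.$$

*Step 3: finding $m$.* Put $\omega=10^{-6}/(Bk^3)$. For each vector $w$ of the form $w_i$ or $w_i+w_j$, estimate $Q(w)=w^\top Hw/\gamma\in[0,2B]$ by bisection. To test a value $\alpha$, compare $f(Rw)$ with $f(R\sqrt\alpha\,w_1)$. Taylor's formula at $p$ gives
$$\left|\frac{2\big(g(Rw)-g(R\sqrt\alpha\,w_1)\big)}{\gamma R^2}-(Q(w)-\alpha)\right|\le\frac\omega2$$
if $R$ is large and then $M$ is small. For $k\le2d$, both choices depend only on $d,\kappa,\delta$. Thus $Q(w)$ stays within $\omega/2$ of the bisection interval, and $O(\log(B/\omega))$ comparisons give it within $\omega$. Polarisation yields a symmetric matrix $\hat\Gamma$ with $\|\hat\Gamma-\Gamma/\gamma\|\le2k\omega$.

Since $\Gamma_j$ is singular for $j>m$, the largest $j\le k$ with $\lambda_{\min}(\hat\Gamma_j)\ge1/(2B)$ is $\min(m,k)$. If it equals $k$, double $k$. Otherwise it equals $m$. We stop with $m<k\le2m$, after $O(m^2\log(2m\kappa/\delta))$ comparisons in total.

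Keep the final values of $B$ and $\gamma$. Put $U=(w_1,\dots,w_m)\hat\Gamma_m^{-1/2}$ and $\beta_0=10^{-4}/m^2$. Then
$$\|U^\top HU/\gamma-I\|\le4Bk\omega\le\beta_0/4,$$
and $\|U\|$ is bounded in terms of $d,\kappa,\delta$.

*Step 4: the subspace contains an optimum.* Let $h(\xi)=g(U\xi)/\gamma$ on $\mathbb R^m$. We have $|U^\top Hp|/\gamma\le\sqrt{2\kappa/\gamma}\le\sqrt2B$. For small $M$, it follows that:

- $|\nabla h(0)|\le2B$;
- $\|\nabla^2h-I\|\le\beta_0/2$ on the ball of radius $5B$;
- $\nabla^2h$ is $M'$-Lipschitz on $\mathbb R^m$, with $4BM'\le\beta_0^4$.

By strong convexity on that ball, $h$ has a critical point $\xi^*$ with $|\xi^*|\le4B$.

We show that $\bar x=U\xi^*$ lies in $S$. Let $p'$ be a nearest point of $S$, and put $y=\bar x-p'$ and $H'=\nabla^2g(p')$. Both $|y|$ and $|p'-p|$ are bounded in terms of $d,\kappa,\delta$. So $U^\top H'U\succeq\gamma I/2$ for small $M$. As $H'$ has rank $m$, the columns of $H'^{1/2}U$ span its range. Therefore
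$$|H'y|\le\sqrt\kappa\,|H'^{1/2}y|\le\sqrt{2\kappa/\gamma}\,|U^\top H'y|.$$
Now $U^\top\nabla g(\bar x)=0$ and $|\nabla g(\bar x)-H'y|\le M|y|^2/2$. With (4), these give
$$|y|\le|\nabla g(\bar x)|\le\big(1+\sqrt{2\kappa/\gamma}\,\|U\|\big)M|y|^2/2 .$$
For small $M$ this forces $y=0$.

*Step 5: two kinds of moves.* The algorithm maintains a point $c\in\mathbb R^m$, a basis $V=(v_1,\dots,v_m)$, and numbers $\rho,\beta$. Initially $c=0$, $V=I$, $\rho=4B$ and $\beta=\beta_0$. Write
$$G=\nabla^2h(\xi^*),\qquad A=V^\top GV,\qquad e=V^{-1}(c-\xi^*).$$
The invariants, which hold initially, are
$$|e|_\infty\le\rho,\qquad |A_{ij}|\le\beta A_{ii}\ \ (i<j),\tag{5}$$
$$\beta\le\beta_0,\qquad \tfrac12\le A_{ii}\le2,\qquad \|V\|\le2,\qquad M'\rho\le\beta^4.\tag{6}$$
We check (5) here and (6) in Step 6.

Let $\sigma(x,i)$ be $+1$ if $h(x+\rho v_i)>h(x-\rho v_i)$, and $-1$ otherwise. It costs one comparison. Integrating $\nabla h$ along the segment shows that
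$$\frac{h(x+\rho v_i)-h(x-\rho v_i)}{2\rho}=v_i^\top G(x-\xi^*)+\zeta,\qquad|\zeta|\le M'(|x-\xi^*|+2\rho)^2.\tag{7}$$

A *location move* costs $m$ comparisons and sets
$$c\leftarrow c-\frac\rho2\sum_i\sigma(c,i)v_i,\qquad \rho\leftarrow\rho\,(\tfrac12+6m\beta).$$
At $x=c$ we have $|x-\xi^*|\le2\sqrt m\,\rho$, so $|\zeta|\le16mM'\rho^2\le m\beta\rho$. Also $|(Ae)_i-A_{ii}e_i|\le2m\beta\rho$. Thus $\sigma(c,i)$ is the sign of $e_i$ unless $|e_i|\le6m\beta\rho$. In either case (5) is preserved.

A *basis move* costs $q$ comparisons. Put $r=\rho/\beta^2$. Let $Z$ be strictly upper triangular, with $Z_{ij}=\frac\beta2\sigma(c+rv_j,i)$ for $i<j$. Set
$$V\leftarrow V(I-Z),\qquad \rho\leftarrow\rho\,(1+m\beta),\qquad \beta\leftarrow\beta\,(\tfrac12+32m^2\beta),$$
using the old values on the right.

At $x=c+rv_j$, expression (7) equals $rA_{ij}+(Ae)_i+\zeta$. Here $|(Ae)_i|\le3\rho=3\beta^2r$ and $|\zeta|\le9M'r^2\le9\beta^2r$. So $Z_{ij}$ has the sign of $A_{ij}$ unless $|A_{ij}|\le12\beta^2$. In either case,
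$$|A_{ij}-A_{ii}Z_{ij}|\le A_{ii}\beta/2+12\beta^2.$$
Let $D$ be the diagonal part of $A$. Since $\|Z\|\le m\beta/2$, $\|A-D\|\le2m\beta$ and $\|A\|\le3$, the new matrix $A'=(I-Z)^\top A(I-Z)$ satisfies
$$\|A'-(A-DZ-Z^\top D)\|\le3m^2\beta^2.$$
Hence $|A'_{ii}-A_{ii}|\le3m^2\beta^2$, and for $i<j$,
$$|A'_{ij}|\le A'_{ii}\beta/2+16m^2\beta^2.$$
As $A'_{ii}\ge1/2$ (Step 6), this is the second part of (5). The first part follows from $|(I-Z)^{-1}e|_\infty\le\rho/(1-m\beta/2)$.

*Step 6: the schedule.* Make $J=\lceil L+\log(mB^2)\rceil$ location moves. After every fifth one, make a basis move, unless $\lceil\log J\rceil$ basis moves have already been made. Return $Uc$.

Let $\beta_s$ be the value of $\beta$ after $s$ basis moves. Then $\beta_s/2\le\beta_{s+1}\le0.51\beta_s$, so $\sum_s\beta_s\le3\beta_0$ and
$$\beta_s\le2^{-s}\beta_0\exp(192m^2\beta_0)\le2^{1-s}\beta_0.$$
We can now verify (6) by induction along the run. Each $A_{ii}$ starts within $\beta_0$ of 1 and moves by at most $\sum_s3m^2\beta_s^2<0.01$ in total. Also $\|V\|\le\prod_s(1+m\beta_s/2)\le2$. Five location moves and one basis move multiply $\rho$ by at most $0.51^5\cdot1.01<1/16$, and multiply $\beta^4$ by at least $1/16$. Location moves only decrease $\rho$. So $M'\rho\le\beta^4$ holds throughout.

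After $\lceil\log J\rceil$ basis moves, $\beta\le2\beta_0/J$. The sum of $\beta$ over all location moves is therefore at most $15\beta_0+2\beta_0$. At the end,
$$\rho\le4B\,2^{-J}\exp(12m\cdot17\beta_0+3m\beta_0)\le8B\,2^{-J}.$$

*Step 7: conclusion.* We have $h(\xi^*)=0$ and $\nabla h(\xi^*)=0$. Taylor's formula and (6) give $h(c)\le|c-\xi^*|^2\le4m\rho^2$. By (4) and $\gamma\le mB$,
$$\operatorname{dist}(Uc,S)\le\sqrt{2\gamma h(c)}\le23\,mB^{3/2}2^{-J}\le\varepsilon,$$
since $\sqrt B\ge23$. The moves cost at most $mJ+q\lceil\log J\rceil$ comparisons, and $J=L+O(\log(2m\kappa/\delta))$. Adding the costs of Steps 1 and 3 proves the theorem. ∎

## 3 Invariance to useless variables and its price

On the sphere without useless variables, coordinatewise bisection needs at most $m\lceil L+\log\sqrt m\rceil$ comparisons, so there is no term in $\log L$. The paper [1] asks for algorithms whose performance is unchanged when useless variables are added. Once rotations are allowed, the optimal performance cannot be preserved exactly.

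**Theorem 3 (rotated spheres):** Fix $m\ge2$ and $\delta\in(0,1)$. There is $C$ such that, for every $L\ge C$ and every $d$ large enough in terms of $m,\delta,\varepsilon$,
$$mL+\frac q2\log L-C\log\log L\ \le\ N(m,d,1,0)\ \le\ mL+q\log L+C.$$

**Proof:** The upper bound is Theorem 2. For the lower bound, take an optimal algorithm. Its budget $n$ is at most $(m+1)L$ for large $L$. Put $k=2\lceil(m+1)L\rceil+1$. Run the algorithm on $\frac12|Ax-z|^2$, where $A$ is a uniformly random $m\times d$ matrix with orthonormal rows, and $z$ is independent and uniform in the unit ball of $\mathbb R^m$. This function belongs to $\mathcal C(m,d,1,0)$, and $\operatorname{dist}(x,S)=|Ax-z|$.

*Step 1: only $k$ directions are seen.* The queries and the output comprise at most $k$ points. Choose orthonormal vectors $e_1,\dots,e_k$ successively, so that the $j$-th point lies in the span of $e_1,\dots,e_j$. The vector $e_j$ is determined by the random seed, $z$ and $Ae_1,\dots,Ae_{j-1}$. By orthogonal invariance, $A_k=(Ae_1,\dots,Ae_k)$ has the law of the first $k$ columns of $A$, independently of $z$ and the seed. In the coordinates $(e_j)$, we obtain an algorithm on $\mathbb R^k$ for $|A_kx-z|^2$.

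For fixed $m$ and $k$, the matrix $\sqrt d\,A_k$ converges in total variation to a standard Gaussian $m\times k$ matrix $X$ as $d\to\infty$ [18]. For large $d$, rescaling therefore gives an algorithm that makes $n$ comparisons of $|Xx-z|^2$ and achieves $|Xx-z|\le\varepsilon$ with probability at least $\frac34(1-\delta)$.

*Step 2: hiding an ellipsoid.* Let $b=c/\sqrt k$, with $c=c(m,\delta)>0$ small. For $H\in\mathcal H_b$, the Kullback–Leibler divergence, in nats, of $H^{1/2}X$ from $X$ is
$$\tfrac k2(\operatorname{tr}H-m-\ln\det H)\le kb^2/2.$$
By Pinsker's inequality, their total variation distance is at most $c/2$. The distance between the laws of $H^{1/2}z$ and $z$ is $O(b)$. So the algorithm still succeeds with probability at least $(1-\delta)/2$ when $(X,z)$ is replaced by $(H^{1/2}X,H^{1/2}z)$.

The objective is now $(Xx-z)^\top H(Xx-z)$, and success implies $|Xx-z|\le2\varepsilon$. We can draw $X$ ourselves and map every query and the output by $x\mapsto Xx$. This solves the problem of Proposition 1 with precision $2\varepsilon$ and $b=\Theta(L^{-1/2})$. Hence $n\ge mL+\frac q2\log L-O(\log\log L)$. ∎

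## 4 Conclusion

For the smooth Polyak–Łojasiewicz functions considered here, each additional bit of precision asymptotically costs exactly $m$ comparisons in the worst case. This holds whatever the dimension, the conditioning and the curvature of the set of optima, and without knowledge of $m$. For $m\ge2$ and $\kappa>1$, the unknown local metric adds $(\binom m2+o(1))\log\log(1/\varepsilon)$ comparisons. For rotated spheres, sufficiently many useless variables force asymptotically at least half of this extra cost.

**Further work.** (a) For $\kappa=1$, we have not closed the factor 2 in Theorem 3, nor determined the second term for a fixed $d>m\ge2$. (b) The error $O(\log\log L)$ in Theorem 1 may be reducible to a constant. (c) For $M>0$, we have made no attempt to optimise the dependence of $n_0$ on $d$. (d) Noisy comparisons and queries confined to a given domain are not covered.

## References

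1. V. Berthier, O. Teytaud. On the codimension of the set of optima: large scale optimisation with few relevant variables. *Artificial Evolution*, 2015.
2. O. Teytaud, S. Gelly. General lower bounds for evolutionary algorithms. *PPSN*, 2006.
3. H. Fournier, O. Teytaud. Lower bounds for comparison based evolution strategies using VC-dimension and sign patterns. *Algorithmica*, 2011.
4. A. Anikin, A. Gornov, T. Zarodnyuk, A. Gasnikov. Greedy sign-based box splitting: exact solvable classes, sharp thresholds and order-oracle complexity. arXiv:2609.37444.
5. K. Jamieson, R. Nowak, B. Recht. Query complexity of derivative-free optimization. arXiv:1209.2434.
6. Y. Akimoto, A. Auger, T. Glasmachers. Drift theory in continuous search spaces: expected hitting time of the (1+1)-ES with 1/5 success rule. arXiv:1802.03209.
7. D. Morinaga, K. Fukuchi, J. Sakuma, Y. Akimoto. Convergence rate of the (1+1)-evolution strategy with success-based step-size adaptation on convex quadratic functions. arXiv:2103.01578.
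8. D. Golovin, J. Karro, G. Kochanski, C. Lee, X. Song, Q. Zhang. Gradientless descent: high-dimensional zeroth-order optimization. arXiv:1911.06317.
9. A. Lobanov. A few accelerated results when the oracle can only compare function values. arXiv:2612.48260.
10. P. Richtárik, A. Mahran. Near-optimal smooth convex optimization with a comparison oracle. arXiv:2611.29533.
11. Q. Rebjock, N. Boumal. Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions. arXiv:2303.00096.
12. M. J. D. Powell. An efficient method for finding the minimum of a function of several variables without calculating derivatives. *The Computer Journal*, 1964.
13. Z. Wang, F. Hutter, M. Zoghi, D. Matheson, N. de Freitas. Bayesian optimization in a billion dimensions via random embeddings. *JAIR*, 2016.
14. M. Karabag, C. Neary, U. Topcu. Smooth convex optimization using sub-zeroth-order oracles. arXiv:2103.00667.
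15. H. Wang, C. Zhang, X. Tao, Y. Zhang, T. Li. Finding stationary points by comparisons. arXiv:2606.27082.
16. J. Rissanen. Universal coding, information, prediction, and estimation. *IEEE Transactions on Information Theory*, 1984.
17. H. Karimi, J. Nutini, M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. *ECML PKDD*, 2016.
18. P. Diaconis, M. Eaton, S. Lauritzen. Finite de Finetti theorems in linear models and multivariate analysis. *Scandinavian Journal of Statistics*, 1992.
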